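# Sequences of Sets Become Uniform: Correlated Repeated Unions with Long Memory on a Fixed Universe

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Correlated Repeated Unions (CRU) model of Benson, Kumar, and Tomkins builds each new set of recipients, tags, or coauthors from partial copies of earlier sets. It resembles a rich-get-richer process and was designed to reproduce correlations. We show that, with long memory and no new items, it erases both popularity and correlation.

We consider a fixed finite universe, a correlation parameter $0<p<1$, and positive nonincreasing recency weights with partial sums $W_t$. Set sizes are smaller than the universe, steady (for example constant, periodic, or i.i.d.), and at least two a positive fraction of the time. We prove that the conditional distribution of the next set becomes uniform almost surely, from any initial history, if and only if $W_{\lceil\log t\rceil}/W_t\to0$. The condition holds for all weights $t^{-\gamma}$ with $0\le\gamma\le1$. The main tool is a contraction principle for unions of random sets that allows arbitrary correlations within each set.

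## 1 INTRODUCTION

People return to the same groups of collaborators, correspondents, and topics, and models of this behavior usually work by copying the past. For single items, copying is known to preserve accidents of history. If each item copies a uniformly chosen earlier one, we have a Pólya urn, and an early lead affects the limiting frequencies forever.

Benson, Kumar, and Tomkins [2] extended copying to sets. Their CRU model picks an earlier set, giving weight $w_\ell$ to the set $\ell$ steps back, and copies each of its items with probability $p$. It repeats this until the new set has a prescribed size. They asked whether a few popular items come to dominate once new items stop arriving. Their analysis, carried out for pairs, concerns which sets appear infinitely often, and they report that all do when $\sum w_\ell=\infty$. This leaves the question of dominance open, since a set can appear infinitely often with frequency zero. It also leaves open whether the correlations that motivated the model survive.

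We answer both questions for long memory. Fix a finite universe, $0<p<1$, and positive nonincreasing weights, and put $W_t=w_1+\dots+w_t$. Suppose that the sizes are smaller than the universe, steady in the sense of Section 2.2, and at least two a positive fraction of the time. If

$$W_{\lceil\log t\rceil}/W_t\longrightarrow0,\tag{L}$$

then almost surely the distribution of the next set, given the entire past, approaches the uniform distribution on sets of the prescribed size (Theorem 5.1). An item seen once in the initial history becomes exactly as popular as an item seen a million times. Two items that always appeared together end up appearing together no more often than any other two.

The condition is exact. If (L) fails, then this convergence has probability zero (Theorem 5.3). Divergence of $\sum w_\ell$ does not even ensure uniform frequencies: for some divergent weights, a single set repeatedly takes over almost the whole history (Proposition 5.4).

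The mechanism is that a union discards duplicates, so a popular item wastes more of its chances to be copied than a rare one. The difficulty is that an item's prospects depend on its companions, so item frequencies do not obey a closed equation. Distance to uniformity can even grow. If the past is uniform on the edges of $K_{2,n-2}$, the next pair joins the two hubs with probability at least $(p(1-p)/2)^2$, however large $n$ is.

We therefore compare two items conditionally on a family of events describing their companions. The family is chosen so that partial copying and merging cannot increase the largest conditional difference, and a full step shrinks it when all items and pairs are represented (Section 3). A separate argument shows that rare items reach and keep a positive share (Section 4). Section 5 combines the two.

## 2 THE CRU MODEL ON A FIXED UNIVERSE

### 2.1 Formal model description

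Let $U=\{1,\dots,n\}$, $0<p<1$, and $w_1\ge w_2\ge\dots>0$. We write $B+i$ for $B\cup\{i\}$ and $B-k$ for $B\setminus\{k\}$. For a measure $\nu$ on sets, $\nu(f)=\sum_S\nu(S)f(S)$.

Let $\mu$ be a distribution on nonempty subsets of $U$. The *popularity* of item $k$ is $\mu(k\in S)$. A *block* is obtained by drawing a prototype $S$ from $\mu$ and keeping each of its items independently with probability $p$.

Fix a target size $r$. For $|R|\le r$, the *merge* $M(R,T)$ reads the items of $T$ in uniformly random order and inserts them into $R$, stopping when the size is $r$ or $T$ is exhausted. With independent blocks $T_1,T_2,\dots$, put

$$R_0=\varnothing,\qquad R_{m+1}=M(R_m,T_{m+1}).$$

If at least $r$ items have positive popularity, the sequence stabilizes at an $r$-set $R_\infty$. We denote its law by $F_r(\mu)$. This is Algorithm 1 of [2].

The process starts from arbitrary nonempty sets $S_1,\dots,S_h$ with union $U$. The sizes $r_t=|S_t|$ are prescribed, and $1\le r_t\le n-1$ for $t>h$. For $t\ge h$, the conditional law of $S_{t+1}$ given the past is

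$$\pi_{t+1}=F_{r_{t+1}}(\mu_t),\qquad \mu_t=\frac1{W_t}\sum_{u\le t}w_{t+1-u}\,\delta_{S_u}.$$

Put $\rho=p(1-p)^{n-1}$. A block equals $\{k\}$ with probability at least $\rho$ times the popularity of $k$. Hence, if all popularities are at least $\delta$,

$$F_r(\mu)(A)\ge(\rho\delta)^n\quad\text{for every $r$-set }A.\tag{1}$$

On the compact set of such $\mu$, each block enlarges an unfinished set with probability at least $p\delta$. There $F_r$ is a uniform limit of polynomial maps, so it is uniformly continuous.

### 2.2 Steady sizes and averaging

Call a sequence $(d_t)$ in $[-1,1]$ *negligible* if for every $\varepsilon>0$ there is $K$ such that

$$\Big|\sum_{t=u}^{u+\ell-1}d_t\Big|\le\varepsilon\ell+K\log(u+1)\quad\text{for all }u,\ell\ge1.$$

The sizes are *steady*, with size distribution $q$, if $\mathbf 1\{r_t=r\}-q(r)$ is negligible for every $r$. Constant and periodic sizes are steady. By the next lemma, so is almost every i.i.d. size sequence, which we draw in advance and condition on.

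We use the notation

$$\langle d\rangle_t=\frac1{W_t}\sum_{u\le t}w_{t+1-u}d_u,\qquad a_\tau(u)=\sum_{t=u}^{\tau}\frac{w_{t+1-u}}{W_t}.$$

Note that (L) implies $W_t\to\infty$.

**Lemma 2.1.** *A martingale difference sequence with values in $[-1,1]$ is almost surely negligible. If (L) holds and $(d_t)$ is negligible, then $\langle d\rangle_t\to0$, and for every $\varepsilon>0$ there are $\eta_u\to0$ such that*

$$\Big|\sum_{t=u}^{\tau}d_{t+1}\frac{w_{t+1-u}}{W_t}\Big|\le\varepsilon a_\tau(u)+\eta_u\quad\text{for all }\tau\ge u.\tag{2}$$

*Proof.* With $K=2/\varepsilon$, Azuma's inequality bounds the probability of a violation at $(u,\ell)$ by $2e^{-\varepsilon^2\ell/2}(u+1)^{-2}$. This is summable. So there are almost surely finitely many violations, and enlarging $K$ removes them.

Next, suppose that $\beta_1\ge\dots\ge\beta_m\ge0$ and $|f_1+\dots+f_\ell|\le\varepsilon\ell+\min(\ell,L)$ for all $\ell$. Summation by parts gives

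$$\Big|\sum_\ell\beta_\ell f_\ell\Big|\le\varepsilon\sum_\ell\beta_\ell+\sum_{\ell\le L}\beta_\ell.$$

Let $\eta_t=W_{\lceil K\log(t+2)\rceil}/W_t$, which tends to zero by (L) and subadditivity of $W$. Taking $\beta_\ell=w_\ell/W_t$ gives $|\langle d\rangle_t|\le\varepsilon+\eta_t$. Taking $\beta_\ell=w_\ell/W_{u+\ell-1}$ gives (2). □

## 3 A CONTRACTION PRINCIPLE FOR UNIONS

### 3.1 The gap between two items

Fix distinct items $i,j$ and let $V=U\setminus\{i,j\}$. The *type* of $S$ is $|S\cap\{i,j\}|$, and $\chi(S)=\mathbf 1\{i\in S\}-\mathbf 1\{j\in S\}$. Define a preorder by

$$S\preceq S'\iff |S|\le|S'|\ \text{ and }\ S'\cap V\subseteq S\cap V.$$

One moves up by adding $i$ or $j$, or by substituting them for other items. A *test function* is a nonnegative, $\preceq$-nondecreasing function that vanishes on sets of type 0.

Equivalently, a test function $\Phi$ is nonnegative, vanishes on type 0, is symmetric under exchanging $i$ and $j$, and satisfies

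$$\Phi(B+i)\le\Phi(B'+i+j)\quad\text{for }B\subseteq V\text{ and }B'=B\text{ or }B'=B-k,\ k\in B.\tag{3}$$

Indeed, if $S\preceq S'$, then the type increases by at least the number of items of $V$ that are lost.

Let $\mathcal C_\theta$ be the set of finite nonnegative measures $\nu$ such that

$$|\nu(\chi\Phi)|\le\theta\,\nu(\Phi)\quad\text{for every test function }\Phi.$$

This is a closed convex cone, and it contains every measure supported on types 0 and 2. The *gap* $\operatorname{gap}(\nu)\in[0,1]$ is the least $\theta\ge0$ with $\nu\in\mathcal C_\theta$.

We need two simple properties. Testing a probability measure $\nu$ against the indicator of $\{S:S\succeq B+i\}$ gives

$$|\nu(B+i)-\nu(B+j)|\le\operatorname{gap}(\nu)\quad\text{for all }B\subseteq V.\tag{4}$$

Also, if $\nu,\nu'$ are distributions on $r$-sets and $\nu$ gives each $r$-set mass at least $\beta$, then

$$\operatorname{gap}(\nu)\le\operatorname{gap}(\nu')+2\|\nu-\nu'\|_1/\beta,\tag{5}$$

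because the maximum of $\Phi$ on $r$-sets is at most $\nu(\Phi)/\beta$.

**Lemma 3.1.** *If $\mu\in\mathcal C_\theta$, then the law of a block is in $\mathcal C_\theta$.*

*Proof.* For a test function $\Phi$, let $\Phi'(S)=E[\Phi(T)\mid S]$. To check (3) for $\Phi'$, use the same coins for common items, and give $j$ the coin of $k$ if $B'=B-k$. So $\Phi'$ is a test function.

Moreover $E[\chi(T)\Phi(T)\mid S]=\chi(S)\Phi'(S)$. For types 0 and 1 this holds because $\Phi$ vanishes on type 0, and for type 2 both sides vanish by symmetry. Now test $\mu$ against $\Phi'$. □

### 3.2 Merging preserves the cone

The next lemma deals with stopping at size $r$.

**Lemma 3.2.** *Let $X_0\subseteq\dots\subseteq X_m$ and $X'_0\subseteq\dots\subseteq X'_m$ start at size at most $r$ and grow by at most one item per step. Suppose $X_\ell\preceq X'_\ell$ for all $\ell$. Stop each chain at its first member of size $r$, or at its end if there is none. Then the stopped sets satisfy $X\preceq X'$.*

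*Proof.* The stopping indices satisfy $\ell'\le\ell$, and the case of equality is immediate. Otherwise $|X'_{\ell'}|=r\ge|X_\ell|$ and $X'_{\ell'}\cap V\subseteq X_{\ell'}\cap V\subseteq X_\ell\cap V$. □

For finite measures $\alpha$ and $\nu$, with $\alpha$ supported on sets of size at most $r$, put

$$\alpha\star\nu=\sum_{R,T}\alpha(R)\nu(T)\operatorname{Law}(M(R,T)).$$

Let $\zeta\le\alpha\star\nu$ be the contribution from outcomes in which $R$ has type 1 and both $T$ and $M(R,T)$ have type 2.

**Lemma 3.3.** *If $\alpha,\nu\in\mathcal C_\theta$, then $\alpha\star\nu-\zeta/2\in\mathcal C_\theta$. In particular, $\alpha\star\nu\in\mathcal C_\theta$.*

*Proof.* Fix a test function $\Phi$, and put

$$\Psi(R,T)=E\,\Phi(M(R,T)),\qquad\Delta(R,T)=E\,(\chi\Phi)(M(R,T)).$$

We will split $\Delta$ into a part charged to $R$ and a part charged to $T$. Unless stated otherwise, all merges use the order induced by one uniformly random ordering of $U$. For $B\subseteq V$, let $B_\ell$ consist of its first $\ell$ items.

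*An auxiliary inequality.* Let $R$ have type 1, and let $b$ be the member of $\{i,j\}$ that it lacks. For $B\subseteq V$, define

$$H(R,B)=E\big[\Phi(M(R,B))\,\mathbf 1\{b\in M(R,B+b)\}\big],$$

$$H'(R,B)=E\big[\Phi(M(R,B+b))\,\mathbf 1\{b\in M(R,B+b)\}\big].$$

Both are unchanged when $i$ and $j$ are exchanged in $R$. We claim that

$$H(R,B)\le H'(R,B')\quad\text{for }B'=B\text{ or }B'=B-k.\tag{6}$$

Suppose that $b\in M(R,B+b)$. Then $|R|<r$. Deleting $k$ from the block cannot prevent the insertion of $b$, so $b\in M(R,B'+b)$ and $M(R,B'+b)=M(R+b,B')$. Lemma 3.2, applied to the chains $R\cup B_\ell$ and $(R+b)\cup(B_\ell\cap B')$, gives $M(R,B)\preceq M(R+b,B')$. This proves (6).

*The splitting.* Write $B=T\cap V$, $H=H(R,B)$, and $H'=H'(R,B)$. Define two nonnegative functions as follows.

| Type of $R$ | Type of $T$ | $\Phi_1(R,T)$ | $\Phi_2(R,T)$ |
|---|---|---|---|
| 0 | any | $0$ | $\Psi(R,T)$ |
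| 1 | 0 | $\Psi(R,B)$ | $0$ |
| 1 | 1 | $\Psi(R,B)-H/2$ | $H/2$ |
| 1 | 2 | $\Psi(R,B)-H$ | $H'/2$ |
| 2 | any | $\Psi(R,B)$ | $0$ |

We claim that

$$\Delta=\chi(R)\Phi_1+\chi(T)\Phi_2,\qquad \Phi_1+\Phi_2\le\Psi(R,T)-\tfrac12H'\,\mathbf 1\{\text{the types are }(1,2)\}.\tag{7}$$

If $R$ has type 0, then $\Delta=\chi(T)\Psi(R,T)$, by the reasoning in Lemma 3.1. If $R$ has type 2, then $\Delta=0$ and $\Psi(R,T)=\Psi(R,B)$.

Let $R$ have type 1. Then $M(R,T)=M(R,B)$ unless $b$ is inserted. So if $b\notin T$, we have $\Psi(R,T)=\Psi(R,B)$ and $\Delta=\chi(R)\Psi(R,B)$. If $b\in T$, we have

$$\Psi(R,T)=\Psi(R,B)-H+H',\qquad\Delta=\chi(R)\big(\Psi(R,B)-H\big).$$

For $T$ of type 1, $\chi(T)$ equals $\chi(R)$ in the first case and $-\chi(R)$ in the second. Together with $H\le H'$, this verifies (7) in every row.

*For fixed $T$, the function $\Phi_1(\cdot,T)$ is a test function.* It is symmetric and vanishes on type 0. Let $R\preceq R'$ have types 1 and 2 and sizes at most $r$. Since $R'\cap V\subseteq R\cap V$, we have $|B_\ell\setminus R'|\ge|B_\ell\setminus R|$, and hence $R\cup B_\ell\preceq R'\cup B_\ell$. Lemma 3.2 gives

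$$\Phi_1(R,T)\le\Psi(R,B)\le\Psi(R',B)=\Phi_1(R',T).$$

On sets of size greater than $r$, extend the function by $0$ on type 0 and by $\max\Phi$ otherwise.

*For fixed $R$, the function $\Phi_2(R,\cdot)$ is a test function.* It is symmetric and vanishes on type 0. Condition (3) is trivial if $R$ has type 2, and is (6) if $R$ has type 1.

Let $R$ have type 0, and compare $T=B+i$ with $T'=B'+i+j$. If $B'=B-k$, read $T'$ in the order of $T$, with $j$ in the place of $k$. If $B'=B$, read $T$ in the order of $T'$, idling at $j$. In either case the successive unions with $R$ satisfy the hypothesis of Lemma 3.2. Thus $\Psi(R,T)\le\Psi(R,T')$.

*Conclusion.* Test $\alpha$ against $\Phi_1(\cdot,T)$ and $\nu$ against $\Phi_2(R,\cdot)$. By (7),

$$|(\alpha\star\nu)(\chi\Phi)|\le\theta\sum_{R,T}\alpha(R)\nu(T)(\Phi_1+\Phi_2)\le\theta\,(\alpha\star\nu-\zeta/2)(\Phi).$$

Since $\zeta(\chi\Phi)=0$, the lemma follows. □

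### 3.3 Strict contraction

The unused mass $\zeta/2$ gives a strict gain.

**Theorem 3.4.** *Whenever $F_r(\mu)$ is defined, $\operatorname{gap}(F_r(\mu))\le\operatorname{gap}(\mu)$. For every $\delta>0$ there is $c=c(n,p,\delta)>0$ such that, if all popularities and $\mu(i,j\in S)$ are at least $\delta$, then*

$$\operatorname{gap}(F_r(\mu))\le(1-c)\operatorname{gap}(\mu)\qquad(1\le r\le n).$$

*Proof.* Let $\theta=\operatorname{gap}(\mu)$, let $\nu$ be the law of a block, and let $\alpha_m$ be the law of $R_m$. Then $\alpha_0\in\mathcal C_\theta$ and $\alpha_{m+1}=\alpha_m\star\nu$. Lemmas 3.1 and 3.3 give $\alpha_m\in\mathcal C_\theta$ for all $m$. Letting $m\to\infty$ proves the first claim.

For the second, suppose first that $r\ge2$. Any $r$-set $A+i+j$ can be produced by $r-1$ singleton blocks forming $A+i$, followed by the block $\{i,j\}$. This has probability at least $p(\rho\delta)^n$ and contributes to $\zeta$ in the $r$th merge.

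Let $\zeta_0$ put mass $c=p(\rho\delta)^n/2$ on each $r$-set of type 2. Then $\zeta_0\le\zeta/2$, so $\alpha_r-\zeta_0\in\mathcal C_\theta$. Merging leaves $r$-sets unchanged, so $\zeta_0\star\nu=\zeta_0$. Repeated use of Lemma 3.3 gives $F_r(\mu)-\zeta_0\in\mathcal C_\theta$. A test function attains its maximum over $r$-sets at a set of type 2, so $\zeta_0(\Phi)\ge c\,F_r(\mu)(\Phi)$. Therefore

$$|F_r(\mu)(\chi\Phi)|\le\theta(1-c)F_r(\mu)(\Phi).$$

Now let $r=1$, and put $f(s)=(1-(1-p)^s)/s$. The probability of $\{k\}$ is proportional to $\sum_{S\ni k}\mu(S)f(|S|)$. Define $\Phi(S)$ to be $0$, $f(|S|)$, or $f(|S|-1)$ according as $S$ has type 0, 1, or 2. Since $f$ is nonincreasing, this is a test function. With $\Gamma(S)=f(|S|)\operatorname{type}(S)$,

$$\operatorname{gap}(F_1(\mu))=\frac{|\mu(\chi\Phi)|}{\mu(\Gamma)}\le\theta\,\frac{\mu(\Phi)}{\mu(\Gamma)}.$$

On types 0 and 1 we have $\Gamma=\Phi$. On a set of type 2 and size $s$, the difference $\Gamma-\Phi$ is $2f(s)-f(s-1)$. This equals $p(1-p)$ for $s=2$. It is at least $f(s)/2$ for $s\ge3$, because $sf(s)$ increases. Thus $\mu(\Gamma)-\mu(\Phi)\ge\delta p(1-p)/(2n)$, while $\mu(\Gamma)\le2$. □

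## 4 SURVIVAL OF RARE ITEMS

Strict contraction requires popularities bounded away from zero. In this section we obtain such a bound, starting from a single appearance of an item.

### 4.1 The advantage of being rare

**Lemma 4.1.** *Let $q$ be a distribution on $\{1,\dots,n\}$ with $q(1)<1$. There are $\lambda>1$, $\delta>0$, an $n\times n$ matrix $G$, and vectors $v,z$, all with positive entries, such that*

$$\sum_sG(r,s)q(s)v(s)=\lambda v(r),\qquad\sum_rz(r)q(r)G(r,s)=\lambda z(s),\tag{8}$$

*and the following holds. Suppose that the size distribution of $\mu$ is within $\delta$ of $q$ in $\ell^1$ and that $F_r(\mu)$ is defined. For any item $k$, with $x(s)=\mu(|S|=s,\ k\in S)$,*

$$P(k\in R_\infty)\ge\min\{\delta,(Gx)(r)\}.$$

*Proof.* Let $e(d,s)=E\min(d,\operatorname{Bin}(s,p))$. If $k\notin R_m$, then $k$ is inserted whenever it is among the first $d=r-|R_m|$ items of the next block. For a prototype of size $s$ containing $k$, this has probability $e(d,s)/s$. Hence, for any $J$,

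$$P(k\in R_\infty)\ge\sum_s\frac{x(s)}s\Big(\sum_{m=0}^JE\,e(r-|R_m|,s)-(J+1)n\,P(k\in R_\infty)\Big).\tag{9}$$

The subtracted term accounts for the events $k\in R_m$.

We compare this with a process that has no duplicates. Put $Z_m=|T_1|+\dots+|T_m|$, so that $r-|R_m|\ge(r-Z_m)_+$. Some item has popularity at least $1/n$. With probability at least $(\rho/n)^n$, the first $r$ blocks all consist of that item alone, and then $Z_r=r$ but $|R_r|=1$. So for $J\ge n$ and $\eta=p(\rho/n)^n$,

$$\sum_{m=0}^JE\,e(r-|R_m|,s)\ge\sum_{m=0}^JE\,e((r-Z_m)_+,s)+\eta\,\mathbf 1\{r\ge2\}.\tag{10}$$

The law of $(Z_m)$ depends only on the size distribution of $\mu$. When that distribution is $q$, define

$$g(r,s)=\sum_{m\ge0}E\,e((r-Z_m)_+,s)\in[p,\infty).$$

Then

$$\sum_sq(s)g(r,s)=\sum_{m\ge0}E\big[\min(r,Z_{m+1})-\min(r,Z_m)\big]=r.$$

So the positive matrix $g(r,s)q(s)/s$, indexed by the support of $q$, has Perron eigenvalue 1. Put

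$$G(r,s)=\frac{g(r,s)+\eta\,\mathbf 1\{r\ge2\}-\varepsilon}{s}.$$

The support of $q$ contains some $r\ge2$, and the Perron eigenvalue is continuous and strictly increasing in the entries. For small $\varepsilon>0$, therefore, $G$ is positive and $G(r,s)q(s)$ has Perron eigenvalue $\lambda>1$. The Perron vectors give (8) on the support of $q$. The same equations define $v$ and $z$ elsewhere.

Finally, choose $J\ge n$ so that the tails of the series for $g$ are below $\varepsilon/3$. Choose $\delta$ so that $(J+1)n\delta\le\varepsilon/3$ and so that changing $q$ by at most $\delta$ changes the partial sums by at most $\varepsilon/3$. If $P(k\in R_\infty)\le\delta$, then (9) and (10) give $P(k\in R_\infty)\ge(Gx)(r)$. □

For constant size, this already determines the deterministic dynamics.

**Corollary 4.2.** *Let $r\ge2$, let $\mu$ be any distribution on $r$-sets, and let $U'$ be the set of items of positive popularity. The iterates $F_r^m(\mu)$ converge geometrically to the uniform distribution on $r$-subsets of $U'$. Such uniform distributions are the only fixed points of $F_r$.*

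*Proof.* We may assume $U'=U$. With $q$ concentrated at $r$, (8) gives $G(r,r)=\lambda>1$. So a popularity $x$ is followed by one of at least $\min(\delta,x)$, and all popularities stay bounded below. By (1), the same holds for all pairs after one step. Theorem 3.4 now contracts every gap geometrically. Any two $r$-sets are connected by at most $r$ exchanges of items, so (4) finishes the proof. □

### 4.2 Every item keeps a positive share

We use Lévy's extension of the Borel–Cantelli lemma [13, Section 12.15]. For adapted events, the number that occur and the sum of their conditional probabilities are almost surely both finite or both infinite. In the second case, the ratio of the partial sums tends to one.

**Theorem 4.3.** *Suppose that (L) holds and the sizes are steady with $q(1)<1$. There is $\delta_*>0$ such that, almost surely, $\liminf_t\mu_t(k\in S)\ge\delta_*$ for every item $k$.*

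*Proof.* Take the objects of Lemma 4.1, scaled so that $\max v\le\delta$. By Lemma 2.1, there is $t_0\ge h$ such that the size distribution of $\mu_t$ is within $\delta$ of $q$ for $t\ge t_0$.

We mark some occurrences of $k$, writing $\xi_t=1$ if time $t$ is marked. Up to time $t_0$ we mark all occurrences and set $b_t=0$. Define

$$y_t(s)=\langle\xi\,\mathbf 1\{r_\cdot=s\}\rangle_t,\qquad b_{t+1}=\min\{v(r_{t+1}),(Gy_t)(r_{t+1})\}\quad(t\ge t_0).$$

By Lemma 4.1, the conditional probability that $k\in S_{t+1}$ is at least $b_{t+1}$. Using extra independent randomness, we can therefore choose $\xi_{t+1}\le\mathbf 1\{k\in S_{t+1}\}$ with conditional mean exactly $b_{t+1}$.

Define the deficits

$$d_t=v(r_t)-b_t\ge0,\qquad D_t(s)=\langle d\,\mathbf 1\{r_\cdot=s\}\rangle_t.$$

Lemma 2.1 gives $y_t(s)=q(s)v(s)-D_t(s)+o(1)$ almost surely. By (8),

$$Gy_t=\lambda v-GD_t+o(1).\tag{11}$$

*A small deficit disappears.* Choose $\kappa>0$ with $\kappa\max G<(\lambda-1)\min v$. For all large $t$, (11) shows that $\langle d\rangle_t\le\kappa$ implies $d_{t+1}=0$. Since the weights are nonincreasing, this in turn implies $\langle d\rangle_{t+1}\le\langle d\rangle_t$.

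So either $d_t=0$ eventually, or $\langle d\rangle_t>\kappa$ eventually. In the first case $\sum_sy_t(s)\to\delta_*:=\sum_sq(s)v(s)$, which proves the theorem. We show that the second case has probability zero.

*A lasting deficit forces growth.* In the second case, (11) gives $Gy_t\le\lambda_0v$ for some $\lambda_0\in[1,\lambda)$ and all large $t$. Hence $b_{t+1}\ge(Gy_t)(r_{t+1})/\lambda_0$. Put

$$N(\tau)=\sum_{t\le\tau}z(r_t)\xi_t,\qquad\Lambda(\tau)=\sum_{t\le\tau}z(r_t)b_t.$$

Exchanging the order of summation gives

$$\Lambda(\tau+1)\ge\frac1{\lambda_0}\sum_{u\le\tau}\xi_u\sum_{t=u}^\tau z(r_{t+1})G(r_{t+1},r_u)\frac{w_{t+1-u}}{W_t}-O(1).$$

Apply (2), with small $\varepsilon$, to each sequence $\mathbf 1\{r_t=r\}-q(r)$, and use (8). For some $\lambda_1>1$ and $\eta'_u\to0$, we obtain

$$\Lambda(\tau+1)\ge\lambda_1\sum_{u\le\tau}\big(N(u)-N(u-1)\big)a_\tau(u)-\sum_{u\le\tau}\xi_u\eta'_u-O(1).\tag{12}$$

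Let $u_0\le h$ be the first marked time. Monotonicity of $w$ gives $a_\tau(u_0)\ge a_\tau(1)-u_0$. Also $a_\tau(1)=\sum_{t\le\tau}w_t/W_t\to\infty$, because $W_t\to\infty$. If $N$ were bounded, (12) would give $\Lambda\to\infty$, contrary to Lévy's lemma. Thus $N\to\infty$, and the same lemma, applied to each size, gives $N/\Lambda\to1$. The errors in (12) are $o(N(\tau))$. So for some $\lambda_2>1$ and all large $\tau$,

$$N(\tau+1)\ge\lambda_2\sum_{u\le\tau}\big(N(u)-N(u-1)\big)a_\tau(u).\tag{13}$$

Moving the first increment of $N$ from $u_0$ to time 1 increases the right side by at most a constant. After lowering $\lambda_2$ slightly, we may therefore assume $N(1)>0$.

*This growth is impossible.* The function $a_\tau(u)=\sum_{\ell=1}^{\tau+1-u}w_\ell/W_{u+\ell-1}$ is nonincreasing in $u$. Moreover,

$$\sum_{u\le\tau}a_\tau(u)=\tau,\qquad a_\tau(1)\le\sum_{t\le\tau}\frac1t.$$

If $N(u)\ge cu-C$ for all $u\le\tau$, then summation by parts in (13) gives

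$$N(\tau+1)\ge\lambda_2\big(c\tau-Ca_\tau(1)\big).\tag{14}$$

Choose $\tau_0$ beyond which (13) holds and $\lambda_2\tau\ge\tau+1$. Induction in (14), with $C=0$ and $c=\min_{u\le\tau_0}N(u)/u$, shows that $c_*=\liminf N(\tau)/\tau$ is positive. Now apply (14) with any $0<c<c_*$ and a suitable $C$. It gives $c_*\ge\lambda_2c$, and hence $c_*\ge\lambda_2c_*$. This contradicts $0<c_*\le\max z$. □

## 5 ASYMPTOTIC UNIFORMITY

We measure the distance of the model's prediction from a uniform guess by

$$\operatorname{err}_t=\max_{|A|=r_t}\Big|\pi_t(A)-\binom n{r_t}^{-1}\Big|.$$

### 5.1 Convergence under long memory

**Theorem 5.1.** *Consider the CRU model on $n$ items, from any history covering them, with $0<p<1$ and positive nonincreasing weights. Suppose that the sizes are steady, that $q(1)<1$, and that $r_t<n$ for $t>h$. If (L) holds, then $\operatorname{err}_t\to0$ almost surely.*

*Proof.* We work on the almost sure event where Theorem 4.3 holds and each sequence $\mathbf 1\{S_t=A\}-\pi_t(A)$, $t>h$, is negligible. Eventually all popularities under $\mu_t$ are at least $\delta_*/2$. By (1), $\pi_t$ then gives every $r_t$-set mass at least $\beta=(\rho\delta_*/2)^n$.

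Fix $i\ne j$, let $\theta_*=\limsup\operatorname{gap}(\pi_t)$, and take $\theta>\theta_*$. Choose $t_1>h$ such that, for $t\ge t_1$, we have $\pi_t\in\mathcal C_\theta$ and the lower bound $\beta$ holds. Put

$$\bar\mu_t=\frac1{W_{t+1-t_1}}\sum_{u=t_1}^tw_{t+1-u}\,\pi_u.$$

Convexity gives $\bar\mu_t\in\mathcal C_\theta$. Lemma 2.1 and $W_t\to\infty$ give

$$\|\mu_t-\bar\mu_t\|_1\to0,\qquad\bar\mu_t(i,j\in S)\ge\beta(1-q(1))-o(1).$$

So Theorem 3.4 applies to $\bar\mu_t$ for large $t$, with a constant $c>0$ independent of $\theta$. It gives $\operatorname{gap}(F_{r_{t+1}}(\bar\mu_t))\le(1-c)\theta$. By uniform continuity of the maps $F_r$ and by (5),

$$\operatorname{gap}(\pi_{t+1})\le(1-c)\theta+o(1).$$

Thus $\theta_*\le(1-c)\theta$ for every $\theta>\theta_*$, and $\theta_*=0$. This holds for all pairs $i,j$. By (4), the probabilities of any two $r_t$-sets differ by $o(1)$. □

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, the fraction of sets containing a given $B\subseteq U$ converges almost surely to*

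$$\sum_rq(r)\binom r{|B|}\Big/\binom n{|B|}.$$

*If the size is a constant $r$, every pattern of $m$ consecutive $r$-sets has limiting frequency $\binom nr^{-m}$ almost surely.*

*Proof.* The first claim follows from Theorem 5.1 and the strong law for bounded martingale differences. For the second, that law lets us replace the indicator of the last set in the pattern by its conditional probability. Now induct on $m$. □

Neither $q(1)<1$ nor $p<1$ can be dropped. With singletons and equal weights, the model is a Pólya urn. With $p=1$ and all sets of the same size, it only repeats sets from the initial history.

### 5.2 The memory condition is necessary

**Theorem 5.3.** *Consider the model of Section 2.1, with any sizes satisfying $1\le r_t<n$ for $t>h$. If (L) fails, there is $\varepsilon>0$ such that, almost surely, $\operatorname{err}_t>\varepsilon$ infinitely often.*

*Proof.* Let $\beta=2^{-n-1}$ and $L=\lfloor\log\tau/(2\log(1/\beta))\rfloor$, so that $\beta^L\ge\tau^{-1/2}$. Since (L) fails and $W_\ell/\ell$ is nonincreasing, there is $\alpha>0$ such that $W_L\ge\alpha W_\tau$ for infinitely many $\tau$. Fix a large such $\tau$, and put

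$$\varepsilon=\min\{\beta,\ \alpha\rho(\rho\beta/n)^n/3\}.$$

Call time $t$ *calm* if $\operatorname{err}_t\le\varepsilon$. At a calm time, every $r_t$-set has conditional probability at least $\beta$.

Given a history up to time $t$, where $h\le t\le\tau-L$, consider two continuations:

$$S'_u=\{1,\dots,r_u\},\qquad S''_u=S'_u-1+n\qquad(t<u\le t+L).$$

Let $\mu'$ and $\mu''$ be the resulting values of $\mu_{t+L}$. Put $r=r_{t+L+1}$ and $A=\{1,\dots,r\}$. We claim that time $t+L+1$ is not calm under at least one continuation.

Suppose that it is calm under the first. We start by bounding the popularities under $\mu'$. A most popular item $k_0$ has popularity at least $1/n$. For $k\ne k_0$, some $r$-set contains $k$ and omits $k_0$. To produce this set, the first block meeting $\{k,k_0\}$ must contain $k$, which has probability at most $n\mu'(k\in S)$. So every popularity under $\mu'$ is at least $\beta/n$.

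Next, expand $F_r(\mu)(A)$ over the possible sequences of ordered blocks, with the last block cut at the item that completes $A$. Each term is a product of probabilities that a block equals, or begins with, a given word with letters in $A$. Given the prototype $S$, such a probability is zero unless $S$ contains the word, and otherwise depends only on $|S|$ and the length of the word. Since $|S'_u|=|S''_u|$ and $S''_u\cap A\subseteq S'_u$, every factor is at least as large under $\mu'$ as under $\mu''$.

Consider the term given by the one-letter words $(1),(2),\dots,(r)$. Its first factor is larger under $\mu'$ by at least $\alpha\rho$. Its other factors under $\mu'$ are at least $\rho\beta/n$. Hence

$$F_r(\mu')(A)-F_r(\mu'')(A)\ge3\varepsilon,$$

which proves the claim.

Choose a continuation supplied by the claim. The process follows it until the first time that is not calm with probability at least $\beta^L$. So, whatever the past, the window $t+1,\dots,t+L+1$ contains such a time with probability at least $\tau^{-1/2}$. The interval $[\tau/2,\tau]$ contains order $\tau/\log\tau$ disjoint windows. The probability that all its times are calm therefore tends to zero along our sequence of $\tau$. Thus the probability of being calm from any fixed time onward is zero. □

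Theorem 5.3 concerns conditional distributions. The next result shows that divergent weights can also fail at the level of frequencies.

**Proposition 5.4.** *Fix $0<p<1$ and an initial history, and suppose that all sets, including the initial ones, have size $r$. There are positive nonincreasing weights with $\sum w_\ell=\infty$ such that, almost surely,*

$$\limsup_{\tau\to\infty}\ \max_A\frac{\#\{t\le\tau:S_t=A\}}\tau=1.$$

*Proof.* Start with $w_1=\dots=w_h=1$. At stage $k$, suppose that $w_1,\dots,w_m$ have been chosen, and temporarily set all later weights to zero. From any history, with probability at least $(p^rw_1/W_m)^m$, the next $m$ sets each copy their predecessor whole. The sequence is then constant forever. So there is $\tau_k>m$ such that the sequence is constant on $[\tau_k/k,\tau_k]$ with probability at least $1-2^{-k}$.

Now set $w_\ell=\eta$ for $m<\ell\le\tau_k+\lceil1/\eta\rceil$, where $0<\eta\le w_m$. Every prototype has size $r$, so each block enlarges an unfinished set with probability at least $p$. The law of the first $\tau_k$ sets is therefore continuous at $\eta=0$. Choose $\eta$ so that the event above has probability at least $1-2^{1-k}$.

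Later stages do not affect this probability, and each stage adds at least 1 to the sum of the weights. The Borel–Cantelli lemma completes the proof. □

## 6 RELATED WORK

The CRU model and the question of eventual dominance are due to Benson, Kumar, and Tomkins [2], building on the single-item model of Anderson et al. [1]. Their asymptotic analyses address tipping and infinite recurrence, and our proofs do not use them. Copying also underlies recent models of growing hypergraphs [10].

Sampling theory provides the closest precedent for Theorem 3.4. When all prototypes are singletons, $F_r$ is successive sampling without replacement. Kochar and Korwar [8] showed that its normalized inclusion probabilities are majorized by the drawing probabilities. Yu [14, Proposition 1] showed that the ratio of inclusion probability to drawing probability is larger for rarer items. These results compare marginals under independent single draws. Theorem 3.4 allows arbitrarily correlated prototypes and controls the joint distribution, which is what permits iteration. Our preorder is related to the shifting operation of Erdős, Ko, and Rado [5].

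Friedman's urn is the classical example in which a small balancing effect replaces a random limit by an equal split [7]. Siegmund and Yakir [12] prove convergence for nonlinear urns whose update contracts distance to a fixed point. Lasmar, Mailler, and Selmi [9] relate urns with a fixed number of draws to a differential equation, and obtain convergence under an inner-product condition on the drift. Both treat unweighted histories and leave global stability as a condition to be verified. For the CRU model, that stability is the main difficulty. Nonlinear recombination [4] also mixes parts of independent parents, but it conserves the one-site marginals, whereas the CRU model equalizes them.

Deducing persistence from growth when rare is a standard idea in mathematical ecology [11]. The logarithmic window in (L) comes from the phenomenon behind the Erdős–Rényi law [6] and its weighted version [3]: atypical runs of logarithmic length keep occurring.

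## 7 DISCUSSION

On a fixed universe, with $0<p<1$, nonincreasing weights, and steady sizes as in Theorem 5.1, condition (L) is necessary and sufficient for the CRU model's predictions to become uniform almost surely. In this regime the parameter $p$, which was introduced to capture correlation, has no effect on the limit. Lasting differences in popularity or lasting groups must then come from another source, such as new items, shorter memory, or preferences attached to the items themselves.

Our results are asymptotic and do not conflict with the likelihood gains that [2] found on finite sequences. Our contraction constant is very small for large universes, and we prove no rate for the random process. Three questions remain: the true rate at which the model forgets its history, whether Theorem 4.3 holds for size sequences that are not steady, and the exact condition on the weights for convergence of frequencies alone.
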